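# Limits of Cut-and-Project for Stochastic Integer Programs with Euclidean Recourse Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodur, Dash, Günlük and Luedtke showed that split cuts can be stronger when they are derived before the recourse variables are projected out, and suggested building extended formulations to exploit this. We bound the possible gain for problems with $n$ free integer first-stage variables whose expected cost is within a factor of two of a Euclidean distance. In the worst case, $r\le n^2$ rounds of all split cuts in the projected space close a $\Theta(\sqrt r/n)$ fraction of the integrality gap. Our main result is an instance on which $r$ rounds in any extended LP formulation, of any size, close only an $O(\sqrt{n+r\ln n}/n)$ fraction. This is tight for $1\le r\le n/\ln n$, and tight up to a factor $O(\sqrt{\ln n})$ for $r\le n^2$. We also study a simple recourse model with $K\gg n$ Gaussian scenarios. With high probability, one round on its extensive formulation closes a worst-case fraction $\Theta(\sqrt{\min\{n,\ln(K/n)\}}/n)$. The split closure bound can therefore need exponentially many scenarios to stabilize, although $O(n)$ scenarios determine the expected cost within a constant factor.

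**Keywords.** Stochastic integer programs, Extended formulations, Split rank, Sample average approximation

## 1 Introduction

We consider two-stage stochastic integer programs with continuous recourse, written as
$$\min\{z:\ (x,z,y)\in Q,\ x\in\Lambda\}. \tag{1}$$
Here $Q\subseteq\mathbb R^n\times\mathbb R\times\mathbb R^t$ is a polyhedron, $x$ is the first-stage decision, $z$ is the expected cost, and $y$ collects the recourse variables of all scenarios. The set $\Lambda\subseteq\mathbb R^n$ is a full-rank lattice, so after a change of basis $x$ consists of $n$ free integer variables. The projection $P$ of $Q$ onto $(x,z)$ is the single-cut Benders reformulation. Any polyhedron that projects onto $P$ is an *extended formulation* of $P$.

Bodur, Dash, Günlük and Luedtke [7] compare applying split cuts to a projection (*project-and-cut*) with applying them before projecting (*cut-and-project*). They prove that the second approach is at least as strong and sometimes strictly stronger. They conclude by proposing that extended formulations be built for this purpose. For 0-1 variables the proposal can succeed completely if size is ignored, since some extended formulation has an integral split closure [6]. We ask how much can be gained with general integer variables, and how much of that gain the scenarios of a sampled problem supply.

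We call $Q$ a *Euclidean formulation* with center $c\notin\Lambda$ if
$$\{(x,z): z\ge |x-c|\}\ \subseteq\ P\ \subseteq\ \{(x,z): z\ge \tfrac12|x-c|\}, \tag{2}$$
where $|\cdot|$ is the Euclidean norm. Such costs arise when deviations from a target are penalized along Gaussian random directions. Let $\nu=\operatorname{dist}(c,\Lambda)$. The LP bound of (1) is zero and its optimal value lies in $[\nu/2,\nu]$. Let $\beta_r(Q)$ be the bound after $r$ rounds of all split cuts. Up to a factor of two, $\beta_r(Q)/\nu$ is the fraction of the gap closed. We obtain the following orders of magnitude for its worst case over $(\Lambda,c)$.

| Formulation to which cuts are applied | Rounds | Fraction closed |
|---|---|---|
| Projection $P$ | $1\le r\le n^2$ | $\sqrt r/n$ |
| Model of Section 3 with $K\gg n$ sampled scenarios, with high probability | $r=1$ | $\sqrt{\min\{n,\ln(K/n)\}}/n$ |
| Best extended formulation of $P$ | $1\le r\le n/\ln n$ | $1/\sqrt n$ |
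| Best extended formulation of $P$ | $1\le r\le n^2$ | between $\sqrt{n+r}/n$ and $\sqrt{n+r\ln n}/n$ |

In the worst case, then, the best formulation makes the first round as valuable as $n$ rounds of project-and-cut. The next $n/\ln n$ rounds improve the bound by only a constant factor. Closing a constant fraction of the gap can take $\Omega(n^2/\ln n)$ rounds in every extended formulation, whereas $n^2$ rounds always suffice in the projection. These limits allow any number of variables and constraints, any number of cuts per round, and cuts that combine all scenarios.

Section 2 treats the projected space and arbitrary extended spaces, and contains the main result, Theorem 2. Section 3 treats sampled scenarios and discusses earlier work. Section 4 concludes.

## 2 Rounds of Split Cuts Before and After Projection

We first fix notation and construct the instance used in all of our negative results. The symbols $\lesssim$ and $\gtrsim$ hide positive absolute constants. Throughout, $n\ge 8$.

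### 2.1 Split closures and lattices

Let $\Lambda^*=\{w: w\cdot x\in\mathbb Z\text{ for all }x\in\Lambda\}$. For $w\in\Lambda^*$ and $\gamma\in\mathbb Z$, the *split set* $S(w,\gamma)$ consists of the points whose $x$-component satisfies $\gamma<w\cdot x<\gamma+1$. The *split closure* of a closed convex set $Q$ is
$$SC(Q)=\bigcap_{w,\gamma}\overline{\operatorname{conv}}\big(Q\setminus S(w,\gamma)\big).$$
We write $SC^r$ for the $r$-th iterate, and $\beta_r(Q)$ for the infimum of $z$ over $SC^r(Q)$.

If an affine map preserves $x$ and sends $Q$ into $Q'$, then it sends $SC^r(Q)$ into $SC^r(Q')$. This follows directly from the definition. In particular $\beta_r(Q)\ge\beta_r(P)$, as in [7].

A *sublattice* is any subgroup of a lattice. It is *primitive* if it contains all lattice points in its span. We call $(\Lambda,c)$ a *hard pair* if $\nu\ge n/1000$ and every sublattice of $\Lambda^*$ of rank at most $n/\ln n$ has determinant at least $1$. In particular, $|w|\ge1$ for all nonzero $w\in\Lambda^*$.

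**Lemma 1.** *A hard pair exists for every $n\ge8$.*

*Proof.* Let $V_i$ be the volume of the unit ball in $\mathbb R^i$, so that $(4/i)^{i/2}\le V_i\le(18/i)^{i/2}$. Let $L\subseteq\mathbb R^n$ be a Haar-random lattice of determinant one. By a theorem of Thunder [20] (see [14, Theorem 3]), for $1\le j<n$ the expected number of primitive rank-$j$ sublattices of $L$ with determinant at most $H$ is $a_jH^n$, where
$$a_j=\frac1n\binom nj\prod_{i=1}^j\frac{V_{n-i+1}\,\zeta(i)}{V_i\,\zeta(n-i+1)}$$
and $\zeta(1)$ is read as $1$.

Let $i\le j\le n/\ln n\le n/2$. Then $V_{n-i+1}\le6^nn^{-(n-i)/2}$, $V_i\ge n^{-i/2}$ and $n^i\le e^n$. Each factor in the product is therefore at most $2(6e)^nn^{-n/2}$, and so $a_j\le(66/\sqrt n)^{nj}$. For $H=(\sqrt n/200)^j$ the expected number is at most $3^{-nj}$.

These bounds sum to less than one. Hence, for some $L$, the lattice $\Lambda^*=(200/\sqrt n)L$ satisfies the determinant condition for primitive sublattices, and thus for all sublattices. Since $\det\Lambda=(\sqrt n/200)^n$, the covering radius of $\Lambda$ is at least $(\det\Lambda/V_n)^{1/n}>n/1000$. Take $c$ at maximum distance from $\Lambda$. □

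A centered random vector $X$ is *$\sigma$-subgaussian* if $\mathbb E e^{u\cdot X}\le e^{\sigma^2|u|^2/2}$ for all $u$. Our positive results use the following consequence of Banaszczyk's work [3].

**Lemma 2.** *Let $\delta=\operatorname{dist}(p,\Lambda)>0$. There is a $(\sqrt n/\delta)$-subgaussian random vector $W\in\Lambda^*$ with $\mathbb E\operatorname{dist}(W\cdot p,\mathbb Z)\ge1/(4\pi)$. Moreover, some split set contains the open ball of radius $\delta/(4\pi n)$ around $p$.*

*Proof.* Write $\rho(A)=\sum_{a\in A}e^{-\pi|a|^2}$. By [3, Lemma 1.5], the points of norm greater than $\sqrt n$ in any translate of a full-rank lattice $L$ have $\rho$-mass at most $2(\sqrt{2\pi e}\,e^{-\pi})^n\rho(L)\le\rho(L)/2$.

Set $s=2\sqrt n/\delta$ and let $\Pr[W=w]$ be proportional to $e^{-\pi|w|^2/s^2}$. Poisson summation gives
$$\mathbb E\cos(2\pi W\cdot p)=\rho(s(\Lambda-p))/\rho(s\Lambda)\le1/2.$$
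As $1-\cos(2\pi a)\le2\pi\operatorname{dist}(a,\mathbb Z)$, the bound on the expected distance follows. Poisson summation also shows that translating a lattice cannot increase its $\rho$-mass. Completing the square then gives $\mathbb Ee^{u\cdot W}\le e^{s^2|u|^2/(4\pi)}\le e^{n|u|^2/(2\delta^2)}$.

It follows that $\mathbb E|W|\le n/\delta$. Hence some nonzero $w\in\Lambda^*$ satisfies $\operatorname{dist}(w\cdot p,\mathbb Z)\ge|w|\,\delta/(4\pi n)$, which proves the last claim. □

### 2.2 Cuts in the projected space

The next lemma limits the effect of a round when every split set can be crossed by a cheap move.

**Lemma 3.** *Let $A_1,\dots,A_K$ be matrices with $n$ columns. Suppose that for each nonzero $w\in\Lambda^*$ there is a $v$ with $w\cdot v=1$ and $|A_kv|\le\eta$ for all $k$. For $a\ge0$ let*
$$R_a=\{(x,y): y_k\ge(|A_k(x-c)|^2+a)^{1/2},\ k=1,\dots,K\}.$$
*Then $R_{r\eta^2/4}\subseteq SC^r(R_0)$.*

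*Proof.* It suffices to show that $R_{a+\eta^2/4}\subseteq SC(R_a)$. Let $(x,y)\in R_{a+\eta^2/4}$ lie in $S(w,\gamma)$, and let $v$ be as in the hypothesis. Let $T$ be the centered random variable with values $\gamma-w\cdot x$ and $\gamma+1-w\cdot x$. Its variance is at most $1/4$. Put
$$x'=x+Tv,\qquad y'_k=(|A_k(x'-c)|^2+a)^{1/2}.$$
Jensen's inequality gives $\mathbb Ey'\le y$. The random point $(x',\,y'+y-\mathbb Ey')$ therefore lies in $R_a\setminus S(w,\gamma)$, and its mean is $(x,y)$. □

**Theorem 1.** *Let $P$ satisfy (2). Then $\beta_r(P)\gtrsim\nu\sqrt r/n$ for $1\le r\le n^2$. For a hard pair, $\beta_r(P)\le\sqrt r/2\lesssim\nu\sqrt r/n$ for all $r$.*

*Proof.* For the second claim apply Lemma 3 with $K=1$, $A_1=I$, $v=w/|w|^2$ and $\eta=1$, noting that $R_0\subseteq P$.

For the first claim, rescale $z$ by a factor of two so that $z\ge|x-c|$ on $P$. Put $d=\nu/(8\pi n)$. By Lemma 2, if $|\bar x-c|\le\nu/2$, then some split set contains the open ball $B(\bar x,d)$. Define
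$$f_a(x)=(a+\tfrac12|x-c|^2)^{1/2},\qquad a_r=\frac{d^2}2+\frac{(r-1)d^2}{54}.$$
We show by induction that $z\ge f_{a_r}(x)$ on $SC^r(P)$ for $r\le n^2$. This suffices, since $f_{a_r}\ge d\sqrt{r/54}$.

The split set containing $B(c,d)$ yields the cut $z\ge d$. Together with $z\ge|x-c|$, this proves the case $r=1$.

Now let $r<n^2$, $a=a_r$ and $a'=a_{r+1}$. Then $d^2\le2a$ and $a'\le\min\{2a,\nu^2/8\}$. Let $(\bar x,\bar z)\in SC^{r+1}(P)$. If $|\bar x-c|^2\ge2a'$, then $\bar z\ge|\bar x-c|\ge f_{a'}(\bar x)$. Otherwise $|\bar x-c|\le\min\{2\sqrt a,\nu/2\}$. On $B(\bar x,d)$ we then have $f_a\le3\sqrt a$ and
$$\nabla^2f_a\succeq\frac{a}{2f_a^3}I\succeq\frac1{54\sqrt a}I.$$
Let $\lambda$ be the affine function tangent to $f_a$ at $\bar x$. We obtain $f_a-\lambda\ge d^2/(108\sqrt a)$ on the boundary of the ball, and by convexity also outside it. Thus $z\ge\lambda(x)+d^2/(108\sqrt a)$ is a split cut for $SC^r(P)$. Evaluating it at $\bar x$ and using $f_a\ge\sqrt a$ gives
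$$\bar z^2\ge f_a(\bar x)^2+d^2/54=f_{a'}(\bar x)^2.\qquad\square$$

### 2.3 Cuts in an arbitrary extended space

We now know nothing about $Q$ beyond its projection, so we must construct points of $SC^r(Q)$ without a description of $Q$. We do this by averaging feasible recourse decisions over a Gaussian first-stage decision. The covariance serves as a budget, and crossing a split set spends a rank-one part of it. When a sublattice of $\Lambda^*$ runs short of variance, we use what remains to make all of its linear forms integral at once.

A *policy* is a Borel map $\varphi:\mathbb R^n\to Q$ of at most linear growth such that $\varphi(x)$ has $x$-component $x$. A Gaussian distribution $N(m,\Sigma)$, possibly degenerate, is *$r$-safe* if $\mathbb E\varphi(X)\in SC^r(Q)$ for every policy $\varphi$, where $X\sim N(m,\Sigma)$. Every Gaussian distribution is $0$-safe.

We write $U\prec X$ if $U$ and $X$ can be coupled so that $\mathbb E[X\mid U]=U$. Applying the same affine map to both sides preserves this relation.

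**Lemma 4.** *Let $U\prec N(m,\Sigma_1)$ take countably many values, and suppose that $N(u,\Sigma_2)$ is $r$-safe for each value $u$. Then $N(m,\Sigma_1+\Sigma_2)$ is $r$-safe. If, in addition, no value of $U$ lies in the split set $S$, then the mean of every policy under this distribution lies in $\overline{\operatorname{conv}}(SC^r(Q)\setminus S)$.*

*Proof.* Couple $X\sim N(m,\Sigma_1)$ with $U$, and let $G\sim N(0,\Sigma_2)$ be independent of the pair. Given a policy $\varphi$, define
$$\varphi_u(x)=\mathbb E[\varphi(x+X-u)\mid U=u].$$
This is a policy, because $Q$ is closed and convex and $\mathbb E[X-u\mid U=u]=0$. Hence $\mathbb E\varphi_u(u+G)$ is a point of $SC^r(Q)$ with $x$-component $u$. Both claims follow from
$$\mathbb E\varphi(X+G)=\sum_u\Pr[U=u]\;\mathbb E\varphi_u(u+G).\qquad\square$$

We obtain suitable vectors $U$ from two known results, in which $C_1$ and $C_2$ are absolute constants.

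**(A)** If $X$ is $\sigma$-subgaussian, then $X\prec N(0,C_1^2\sigma^2I)$. This is van Handel's convex-order form [21] of Talagrand's comparison theorem, combined with Strassen's theorem [19].

**(B)** Let $\Lambda_0\subseteq\mathbb R^j$ be a full-rank lattice such that every sublattice of $\Lambda_0^*$ has determinant at least one. For every $p\in\mathbb R^j$ there is a random $Y\in\Lambda_0$ with mean $p$ such that $Y-p$ is $C_2$-subgaussian. This is due to Letwin, Reis and Rothvoss [16, Theorem 1.6].

Set $\tau_0=(C_1C_2)^2$.

**Lemma 5.** *Let $\Sigma\succeq0$, let $B$ be an $n\times j$ matrix, and let $\Gamma=B^\top\Sigma B$. Suppose that $\det(A^\top\Gamma A)\ge\tau_0^i$ for all $1\le i\le j$ and all integer $j\times i$ matrices $A$ of rank $i$. Put $\Sigma_1=\Sigma B\Gamma^{-1}B^\top\Sigma$. For every $m$ there is a countably valued $U\prec N(m,\Sigma_1)$ with $B^\top U\in\mathbb Z^j$ and $U-m\in\operatorname{range}\Sigma$.*

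*Proof.* The lattice $\Lambda_0=\tau_0^{1/2}\Gamma^{-1/2}\mathbb Z^j$ has dual $\tau_0^{-1/2}\Gamma^{1/2}\mathbb Z^j$, so (B) applies to it. Take $Y$ from (B) with $p=\tau_0^{1/2}\Gamma^{-1/2}B^\top m$. By (A), $Y-p\prec N(0,\tau_0I)$. Then
$$U=m+\tau_0^{-1/2}\Sigma B\Gamma^{-1/2}(Y-p)$$
has the required properties. □

We next define the invariant that is maintained from round to round. Fix $\tau\ge2\tau_0$ and put
$$\varepsilon=\tau_0/\tau,\qquad \Delta=-\ln(1-\varepsilon)\le2\varepsilon.$$
A *state* $(\Sigma,F)$ consists of a primitive sublattice $F\subseteq\Lambda^*$ and a matrix $\Sigma\succeq0$ with kernel $\operatorname{span}F$. We say that $m$ is *integral on $F$* if $w\cdot m\in\mathbb Z$ for all $w\in F$.

The matrix $\Sigma$ defines an inner product on $\mathbb R^n/\operatorname{span}F$, a space in which $\Lambda^*/F$ is a lattice. For a sublattice $M$ of $\Lambda^*/F$, let $D_\Sigma(M)$ be the Gram determinant of a basis, and put
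$$\psi_\Sigma(M)=\ln\big(D_\Sigma(M)/\tau^{\operatorname{rank}M}\big),\qquad\psi_\Sigma(\{0\})=0.$$
The state is *$r$-good* if, for some integer $q$ with $1\le q\le\operatorname{rank}(\Lambda^*/F)$,
$$\psi_\Sigma(M)\ge0\ \text{ whenever }\operatorname{rank}M\le q,\qquad \psi_\Sigma(M)>r\Delta\ \text{ whenever }\operatorname{rank}M=q. \tag{3}$$

**Lemma 6.** *If $(\Sigma,F)$ is $r$-good and $m$ is integral on $F$, then $N(m,\Sigma)$ is $r$-safe.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$ and fix $S=S(w,\gamma)$. We must show that the mean of every policy lies in $\overline{\operatorname{conv}}(SC^{r-1}(Q)\setminus S)$. If $w\in F$, this follows from the induction hypothesis, because $m\notin S$ and the state is $(r-1)$-good. So assume $w\notin F$.

*Step 1: crossing the split set.* By (3) in rank one, $b=w^\top\Sigma w\ge\tau$. Put
$$v=\Sigma w/b,\qquad\Sigma'=\Sigma-\tau_0vv^\top.$$
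The Cauchy–Schwarz inequality gives $(u\cdot v)^2\le u^\top\Sigma u/b$ for all $u$. Hence $(1-\varepsilon)\Sigma\preceq\Sigma'\preceq\Sigma$, and $(\Sigma',F)$ is a state.

Let $\Gamma$ and $\Gamma'$ be the Gram matrices of a basis of a sublattice under $\Sigma$ and $\Sigma'$. They differ by a matrix of rank at most one. So $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ has at most one eigenvalue different from $1$, and that eigenvalue is at least $1-\varepsilon$. Therefore
$$\psi_{\Sigma'}(M)\ge\psi_\Sigma(M)-\Delta\quad\text{for every }M, \tag{4}$$
whatever its rank.

Apply Lemma 5 to the covariance $\tau_0vv^\top$ and the single column $w$. As $w\cdot v=1$, it gives $U\prec N(m,\tau_0vv^\top)$ with $w\cdot U\in\mathbb Z$ and $U-m\in\mathbb Rv$. The values of $U$ avoid $S$. They are integral on $F$, since $v$ is orthogonal to $F$. By Lemma 4, it remains to prove that $N(m',\Sigma')$ is $(r-1)$-safe for every $m'$ that is integral on $F$.

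*Step 2: rounding on a sublattice.* Let $M_0$ minimize $\psi_{\Sigma'}$ over the sublattices of $\Lambda^*/F$ of rank at most $q$, including $\{0\}$. A minimizer exists because only finitely many sublattices have determinant below a given bound. Minimality implies that $M_0$ is primitive and that $\psi_{\Sigma'}(M_0)\le0$. By (3) and (4), $\psi_{\Sigma'}>(r-1)\Delta\ge0$ in rank $q$. Hence $j=\operatorname{rank}M_0<q$.

Let $F''$ be the preimage of $M_0$ in $\Lambda^*$, which is primitive. Let the columns of $B$ be lifts to $\Lambda^*$ of a basis of $M_0$. By (3) and (4), every sublattice $M\subseteq M_0$ of rank $i\ge1$ satisfies
$$D_{\Sigma'}(M)\ge(1-\varepsilon)\tau^i\ge\tau_0^i.$$
Lemma 5, applied to $\Sigma'$ and $B$, gives a matrix $\Sigma_1$ and a vector $U'\prec N(m',\Sigma_1)$ whose values are integral on $F''$. If $j=0$, take $\Sigma_1=0$ and $U'=m'$.

*Step 3: restoring the invariant.* Put $\Sigma''=\Sigma'-\Sigma_1$. Then $u^\top\Sigma''u$ is the squared $\Sigma'$-distance from $u$ to $\operatorname{span}M_0$. Thus $(\Sigma'',F'')$ is a state. Every sublattice of $\Lambda^*/F''$ has the form $M/M_0$ with $M\supseteq M_0$, and Gram–Schmidt orthogonalization gives
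$$\psi_{\Sigma''}(M/M_0)=\psi_{\Sigma'}(M)-\psi_{\Sigma'}(M_0).$$
If $M/M_0$ has rank at most $q-j$, this is nonnegative by the choice of $M_0$. If the rank equals $q-j$, it is at least $\psi_{\Sigma'}(M)>(r-1)\Delta$. So $(\Sigma'',F'')$ is $(r-1)$-good, with $q-j\ge1$ in place of $q$.

By induction, $N(u,\Sigma'')$ is $(r-1)$-safe for every value $u$ of $U'$. Lemma 4 now shows that $N(m',\Sigma')$ is $(r-1)$-safe. □

**Theorem 2.** *Let $(\Lambda,c)$ be a hard pair. Every Euclidean formulation $Q$ with center $c$, in any number of continuous variables, satisfies*
$$\frac{\beta_r(Q)}{\nu}\ \lesssim\ \frac{\sqrt{n+r\ln n}}{n}\qquad\text{for all }r\ge1.$$

*Proof.* Put $q=\lfloor n/\ln n\rfloor$, $\tau=2\tau_0(1+r/q)$ and $\Sigma=e\tau I$. The determinant condition gives $\psi_\Sigma(M)\ge\operatorname{rank}M$ for every $M\subseteq\Lambda^*$ of rank at most $q$. Also $r\Delta\le r/(1+r/q)<q$. Hence $(\Sigma,\{0\})$ is $r$-good, and $N(c,\Sigma)$ is $r$-safe by Lemma 6.

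By (2), for each $x$ there is a $y$ with $(x,|x-c|,y)\in Q$. Let $y(x)$ be the one of least norm. It is the least-norm solution of its active constraints, so it equals one of finitely many affine functions of $(x,|x-c|)$. Therefore $\varphi(x)=(x,|x-c|,y(x))$ is a policy. For $X\sim N(c,\Sigma)$ we obtain
$$\beta_r(Q)\le\mathbb E|X-c|\le\sqrt{e\tau n}\lesssim\sqrt{n+r\ln n}.$$
Since $\nu\ge n/1000$, the theorem follows. □

## 3 Sampled Scenarios and Cut-and-Project

We next show that ordinary scenario sampling attains the one-round bound of Theorem 2, but only with exponentially many scenarios.

### 3.1 A simple recourse model

Consider $\min_{x\in\Lambda}\mathbb E|\xi\cdot(x-c)|$ with $\xi\sim N(0,I)$. The expected cost is $\sqrt{2/\pi}\,|x-c|$. For independent samples $\xi_1,\dots,\xi_K$, the extensive formulation is
$$Q_K=\Big\{(x,z,y):\ z\ge\frac1K\sum_{k=1}^Ky_k,\quad y_k\ge|\xi_k\cdot(x-c)|\ \text{ for all }k\Big\}.$$
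Each scenario has a single recourse variable, so $Q_K$ is also the multi-cut Benders reformulation. We assume $K\ge4n$ and write
$$\ell_K=\min\{n,\ln(K/n)\}.$$

The symmetrization and contraction inequalities give
$$\mathbb E\sup_{|u|=1}\Big|\frac1K\sum_k|\xi_k\cdot u|-\sqrt{2/\pi}\Big|\le4\sqrt{n/K}.$$
By Markov's inequality, with probability at least $1-20\sqrt{n/K}$ we have
$$\tfrac12|u|\le\frac1K\sum_k|\xi_k\cdot u|\le|u|\quad\text{for all }u. \tag{5}$$
In that case $Q_K$ is a Euclidean formulation.

### 3.2 Strength of one round

**Theorem 3.** *With probability at least $1-21(n/K)^{1/4}$, the sample satisfies (5), and*
$$\beta_1(Q_K)\gtrsim\nu\sqrt{\ell_K}/n$$
*holds simultaneously for all $\Lambda$ and $c\notin\Lambda$.*

*Proof.* Let $j=\min\{n,\lfloor\log_4(K/n)\rfloor\}$, so that $j\gtrsim\ell_K$. For an orthonormal frame $e_1,\dots,e_j$ and $\sigma\in\{\pm1\}^j$, let $O_\sigma=\{\xi:\sigma_i\,e_i\cdot\xi>0\text{ for all }i\}$. Define
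$$u_\sigma=\mathbb E[\xi\,\mathbf 1_{O_\sigma}(\xi)]=2^{-j}\sqrt{2/\pi}\sum_i\sigma_ie_i,\qquad \hat u_\sigma=\frac1K\sum_{k:\,\xi_k\in O_\sigma}\xi_k.$$
By independence and symmetry, $\mathbb E|\hat u_\sigma-u_\sigma|^2\le2^{-j}n/K$.

Let $Z$ be the average of $\sum_\sigma|\hat u_\sigma-u_\sigma|$ over a uniformly random frame. It depends only on the sample, and $\mathbb EZ\le\sqrt{2^jn/K}\le(n/K)^{1/4}$. With the stated probability, both $Z\le1$ and (5) hold. Fix such a sample.

Let $(x,z,y)\in SC(Q_K)$ and define
$$h(w)=\max\{w\cdot v:\ |\xi_k\cdot v|\le y_k\text{ for all }k\}.$$
By (5), every feasible $v$ has $|v|\le2z$. Thus $h$ is convex, positively homogeneous and $2z$-Lipschitz. Let $\bar h$ be its mean over the unit sphere. We bound $\bar h$ from both sides.

Let $w\in\Lambda^*$. LP duality gives multipliers $a_k$ with $\sum_ka_k\xi_k=w$ and $h(w)=\sum_k|a_k|y_k$. Every point $(x',z',y')$ of $Q_K\setminus S(w,\lfloor w\cdot c\rfloor)$ satisfies
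$$\sum_k|a_k|y'_k\ge|w\cdot(x'-c)|\ge\operatorname{dist}(w\cdot c,\mathbb Z).$$
The inequality between the outer terms is therefore a split cut, and so $h(w)\ge\operatorname{dist}(w\cdot c,\mathbb Z)$. Take $W$ from Lemma 2 with $p=c$, and let $G\sim N(0,I)$. By (A) and Jensen's inequality,
$$\frac1{4\pi}\le\mathbb Eh(W)\le\frac{C_1\sqrt n}{\nu}\,\mathbb Eh(G)\le\frac{C_1n}{\nu}\,\bar h. \tag{6}$$

On the other hand, $h(\xi_k)\le y_k$ and the sets $O_\sigma$ are disjoint. Hence $\sum_\sigma h(\hat u_\sigma)\le z$ for every frame, and
$$\sum_\sigma h(u_\sigma)\le z+2z\sum_\sigma|\hat u_\sigma-u_\sigma|.$$
For a random frame, each $u_\sigma$ is uniform on the sphere of radius $2^{-j}\sqrt{2j/\pi}$. Averaging gives $\sqrt{2j/\pi}\;\bar h\le3z$. Together with (6), this yields $z\gtrsim\nu\sqrt j/n$. □

We can now establish the sharpness of Theorem 2.

**Corollary 1.** *For all $\Lambda$ and $c\notin\Lambda$, every polyhedron $P$ satisfying (2) has an extended formulation $Q$ with $\beta_r(Q)\gtrsim\nu\sqrt{n+r}/n$ for all $1\le r\le n^2$.*

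*Proof.* Take $K$ so large that $\ell_K=n$ and the event in Theorem 3 has positive probability. Fix a sample in that event and let
$$Q=\{(x,z,y):\ (x,z)\in P,\ (x,2z,y)\in Q_K\}.$$
By (2) and (5), $Q$ projects onto $P$. Theorem 3 gives $\beta_r(Q)\ge\beta_1(Q_K)/2\gtrsim\nu/\sqrt n$. Theorem 1 gives $\beta_r(Q)\ge\beta_r(P)\gtrsim\nu\sqrt r/n$. □

### 3.3 Limitations of sampled scenarios

**Theorem 4.** *Fix a hard pair. With probability at least $1-2^{-n}-20\sqrt{n/K}$,*
$$\beta_r(Q_K)\lesssim\nu\sqrt{r\,\ell_K}/n\qquad\text{for all }r\ge1.$$

*Proof.* If $\ell_K=n$, the claim follows from (5) and Theorem 2. Otherwise $K\le e^{2n}$. Let $\mathcal E$ be the event that $|\xi_k|\le4\sqrt n$ for all $k$. Gaussian concentration and a union bound give $\Pr[\mathcal E]\ge1-e^{-2n}$.

Let $T=\operatorname{conv}\{\pm\xi_1,\dots,\pm\xi_K\}$. By the theorem of Carl–Pajor and Gluskin [8, 12], the symmetric convex hull of $K\ge2n$ vectors of norm at most $R$ in $\mathbb R^n$ has volume at most $(CR\sqrt{\ln(K/n)}/n)^n$, with $C$ absolute. On $\mathcal E$, the volume of $T$ is therefore at most that of a ball of some fixed radius $\varrho$ with $1\le\varrho\lesssim\sqrt{\ell_K}$.

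The law of the sample and the event $\mathcal E$ are invariant under rotations, and $T$ is convex and contains the origin. Hence for each fixed $p\ne0$,
$$\Pr[\mathcal E\text{ and }p\in T]\le(\varrho/|p|)^n.$$

Put $\eta=20\varrho$. Points of $\Lambda^*$ are at least unit distance apart, so for $i\ge0$ at most $(5\cdot2^i)^n$ of them satisfy $2^i\le|w|<2^{i+1}$. The probability that $\mathcal E$ holds and $\eta w\in T$ for some $w$ in this shell is at most $(5\varrho/\eta)^n=4^{-n}$. On $\mathcal E$, the set $T$ lies in the ball of radius $4\sqrt n$, so at most $n$ shells matter. Thus, with probability at least $1-e^{-2n}-n4^{-n}\ge1-2^{-n}$, we have $\eta w\notin T$ for all nonzero $w\in\Lambda^*$.

Separating $\eta w$ from $T$ and rescaling gives a vector $v$ with $w\cdot v=1$ and $|\xi_k\cdot v|\le\eta$ for all $k$. Apply Lemma 3 with $A_k=\xi_k^\top$, and map $R_0$ into $Q_K$ by setting $z=\frac1K\sum_ky_k$. This gives $\beta_r(Q_K)\le\eta\sqrt r/2$. Finally, use $\nu\ge n/1000$. □

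On a hard pair, Theorems 3 and 4 give $\beta_1(Q_K)=\Theta(\sqrt{\ell_K})$ with probability tending to one as $n$ and $K/n$ grow. Polynomially many scenarios yield a bound of $O(\sqrt{\ln n})$, and the eventual order $\sqrt n$ requires $K=e^{\Omega(n)}$. In contrast, (5) shows that $O(n)$ scenarios already determine the integer optimum within a constant factor.

All of the gain comes from cuts that combine scenarios. Almost surely no nonzero $w\in\Lambda^*$ is parallel to any $\xi_k$. Lemma 3 with one scenario and $\eta=0$ then shows that each single-scenario set equals its split closure. The scenario-based form of cut-and-project in [7] therefore closes none of the gap in this model.

### 3.4 Related literature

The closest works are [6], [7] and [17]. Modaresi, Kılınç and Vielma [17] study conic quadratic sets. They show that families of linear split cuts in a particular extended space can be much stronger than the associated split cuts in the original space. Bodur, Dash and Günlük [6] construct a strongest extended formulation with respect to lattice-free cuts. Theorem 2 bounds what any formulation, including a strongest one, achieves in a given number of rounds on a hard pair.

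Split cuts can be very weak for unrestricted mixed-integer sets [4, 9]. When the relaxation is a simplex or a simplicial cone, such examples carry over to all extended formulations, because each one contains an affine copy of the relaxation. That argument is unavailable here, where an extension improves the one-round bound by a factor of order $\sqrt n$.

The improvement from $n$ to $\sqrt n$ has a known counterpart. Aharonov and Regev [1] certify distance from a lattice within $O(\sqrt n)$ by using many dual vectors drawn from the distribution in Lemma 2. Their idea underlies (6). Split directions chosen from a dual lattice, as in Theorem 1, also appear in the polynomial split-rank bound of Bhardwaj and Narayanan [5]. Lemma 1 follows the use of Thunder's formula by Shapira and Weiss [18].

Lemma 6 draws on three further ideas. Minimizing a normalized determinant comes from the canonical filtration of a lattice [13]. Repairing an invariant by fixing additional constraints resembles expansion correction in proof complexity [2]. Exchanging covariance for movement of the mean resembles stochastic localization [11].

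In stochastic programming, Dey, Molinaro and Wang [10] bound the strength of scenario-specific cuts, and Kleywegt, Shapiro and Homem-de-Mello [15] bound the sample size needed to approximate a discrete optimum. We know of no earlier bound that, like Theorem 2, covers many rounds in all extended formulations of a Euclidean cost. Nor do we know of earlier sample-size bounds for the split closure.

## 4 Concluding Remarks

For Euclidean costs, the best extended formulation improves the worst-case one-round bound by a factor of order $\sqrt n$. Yet it reduces the worst-case number of rounds needed to close a small constant fraction of the gap by at most a factor $O(\ln n)$. In the Gaussian simple recourse model, one round with $K$ sampled scenarios is worth $\Theta(\ell_K)$ rounds in the projection.

Three questions remain open. First, for $r>n/\ln n$, Theorem 2 and Corollary 1 differ by a factor of up to $\sqrt{\ln n}$, which comes from the rank threshold in Lemma 1. Second, we have determined the effect of sampling only for a bounded number of rounds. Third, Theorem 2 uses the fact that recourse is feasible for every $x\in\mathbb R^n$ and that the first-stage variables are free. By [6] it has no analogue for 0-1 variables, and we do not know how large the variable ranges must be for the limit to appear.
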